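\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\title{Products of $k\times k$ matrices with i.i.d.\ real entries have all eigenvalues real with probability at least $\exp(-k^{2+o(1)})$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\maketitle

\begin{abstract}
We study how small the probability of a real spectrum can be for a product of random matrices. Let $k\ge2$, and let $A_n$ be a product of $n$ independent $k\times k$ matrices whose entries are i.i.d.\ with law $\mu$ on $\R$. We prove that, for every $n$ and every $\mu$,
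$$\PP(A_n\text{ has all real eigenvalues})\ge\exp(-Ck^2\log^2k),$$
where $C$ is an absolute constant. A single Gaussian matrix shows that this is optimal apart from the factor $\log^2k$ in the exponent. The bound follows from a deterministic theorem: among any $\exp(Ck\log^2k)$ vectors in $\R^k$ there are $k$ which, in a suitable order, are the rows of a matrix with real spectrum. For $k=2$ we show that the best bound valid for all $n$ and $\mu$ is $5/8$.
\end{abstract}

\section*{\normalfont \hfil Introduction and results \hfil}

Since the work of Furstenberg and Kesten \cite{FK}, most results on products of random matrices have fixed the law of the factors and let their number grow. The probability that such a product has only real eigenvalues has been studied in the same way. Here we ask what can be said about this probability for all entry laws and all numbers of factors at once.

In \cite{Edelman}, Edelman proved that a $k\times k$ matrix with i.i.d.\ standard Gaussian entries has real spectrum with probability exactly $2^{-k(k-1)/4}$. Lakshminarayan, in \cite{Lak}, found numerically that for a product of $n$ such matrices the probability approaches $1$ as $n$ grows. Forrester proved this in \cite{Forrester}, and showed that for each fixed $n$ it decays exponentially in $k^2$. The convergence to $1$ was extended to invertible isotropic matrices with a logarithmic moment by N.~K.~Reddy in \cite{NKR}, and to entry laws with an atom by T.~R.~Reddy in \cite{TRR}. In \cite{Peneau}, P\'eneau obtained exponential estimates for the spectral gap of strongly irreducible and proximal products with no moment assumption. The constants in these estimates depend on the law.

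Two bounds that do not depend on the law are known for $k=2$. Hameed, Jain and Lakshminarayan \cite{HJL} give the sharp lower bound $5/8$ for a single matrix whose i.i.d.\ entries have a symmetric density. In \cite{TRR} the lower bound $1/2$ is proved for every entry law and every number of factors, by showing that it holds for any $2\times2$ matrix with exchangeable rows.

Exchangeability gives nothing when $k\ge3$. A Haar orthogonal matrix has exchangeable rows, but its spectrum is real only if it is symmetric, and for $k\ge 3$ this has probability zero. We have not found in the literature a positive bound valid for all entry laws for any $k\ge3$. We prove one for every $k$.

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Let $k\ge2$, let $X$ be a real $k\times k$ random matrix whose rows are i.i.d., and let $Y$ be any real $k\times k$ random matrix independent of $X$. Then
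$$\PP(XY\text{ has all real eigenvalues})\ge\exp(-Ck^2\log^2k).$$
\end{theorem}

The law of a row is arbitrary. Taking $Y=X_2\cdots X_n$, and using Edelman's formula for the upper bound, we obtain the following.

\begin{corollary}\label{cor}
Let $k\ge2$ and $A_n=X_1\cdots X_n$, where the $X_i$ are independent $k\times k$ matrices with i.i.d.\ entries of law $\mu$. Let $c_k$ be the infimum of $\PP(A_n\text{ has all real eigenvalues})$ over all $n\ge1$ and all probability measures $\mu$ on $\R$. Then
$$\exp(-Ck^2\log^2k)\le c_k\le2^{-k(k-1)/4}.$$
In particular $c_k=\exp(-k^{2+o(1)})$ as $k\to\infty$.
\end{corollary}

In Proposition \ref{two}, at the end of the paper, we also show that $c_2=5/8$.

Theorem \ref{main} comes from a statement of Ramsey type. Let $N(k)$ be the least $N$ such that, for all $v_1,\dots,v_N\in\R^k$, there are distinct indices $i_1,\dots,i_k$ for which the matrix with rows $v_{i_1},\dots,v_{i_k}$ has only real eigenvalues. The indices need not be increasing. The argument of \cite{TRR} amounts to $N(2)=2$. For $k\ge3$ it is not evident that $N(k)$ is finite.

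\begin{theorem}\label{ramsey}
There is an absolute constant $C$ such that, for all $k\ge2$,
$$2^{(k-1)/4}\le N(k)\le\exp(Ck\log^2k).$$
\end{theorem}

We do not know whether the logarithmic factors in these results can be removed.

\begin{proof}[Proof of Theorem \ref{main} and of the lower bound in Theorem \ref{ramsey}]
We use the upper bound in Theorem \ref{ramsey}, which is proved below. Take $N(k)$ i.i.d.\ vectors in $\R^k$. They give at most $N(k)^k$ matrices with distinct row indices. These matrices have the same law, and at least one of them has real spectrum. So a matrix with i.i.d.\ rows has real spectrum with probability at least $N(k)^{-k}$. Given $Y$, the rows of $XY$ are i.i.d., and Theorem \ref{main} follows. For Gaussian rows we get $2^{-k(k-1)/4}\ge N(k)^{-k}$, which is the lower bound on $N(k)$.
\end{proof}

The proof of the upper bound starts from the fact used for atoms in \cite{TRR}: a matrix whose rows are all equal has rank at most one, and so has real spectrum. We replace the equal rows a few at a time, so that real eigenvalues split off from the multiple eigenvalue $0$. After each replacement we keep only a cluster of the remaining vectors, small enough that no later choice can destroy the real eigenvalues already found. Shrinking the cluster in all $k$ directions for every row would cost far too much. We show instead that whenever shrinking is expensive, the vectors contain a large approximate cube, and from the cube we obtain many real eigenvalues at once. The cost is then $\exp(O(\log^2k))$ per eigenvalue. The cube is found by a counting argument of Alon, Ben-David, Cesa-Bianchi and Haussler \cite{ABCH}.

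\section*{\normalfont \hfil Selecting the rows \hfil}

Fix $k\ge2$ and put
\begin{gather*}
K=100k,\qquad g=K^{-4},\qquad\delta=K^{-6},\qquad\eps=K^{-20},\\
i_*=\lceil\log_2k\rceil+44,\qquad\eta=K^{-i_*}.
\end{gather*}
Thus $\eta\le\eps^2$ and $\log(1/\eta)=O(\log^2k)$. All implied constants are absolute. Elements of $\R^k$ are rows, while $e_1,\dots,e_k$ are the standard columns. We write $\|\cdot\|$ for the maximum norm of a vector and for the maximum absolute row sum of a square matrix, and $S-S=\{v-w:v,w\in S\}$.

The matrices with real spectrum form a closed set, and there are finitely many tuples of indices. By approximation we may therefore assume that the given vectors form a set $S_0$ of $N$ distinct points, any $k+1$ of which are affinely independent.

A \emph{frame} consists of a set $R\subseteq\{1,\dots,k\}$ of \emph{free} row positions, together with distinct elements of $S_0$ placed in the other rows. For $S\subseteq S_0$, an \emph{$S$-completion} is a matrix obtained by filling the free rows with elements of $S$, repetitions being allowed. If $x\in\mathbb C$ is not an eigenvalue of $M$ and $d\in\R^k$, set
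$$F_M(d;x)=\big(d\,(x-M)^{-1}e_l\big)_{l\in R}.$$
We often omit $x$. Suppose that $M'=M+\sum_{j\in J}e_jd_j$ with $J\subseteq R$, and let $\Phi$ be the $J\times J$ matrix with entries $\Phi_{ij}=F_M(d_i)_j$. The matrix determinant lemma and the Woodbury formula give
\begin{align}
\det(x-M')&=\det(x-M)\det(I-\Phi),\label{det}\\
F_{M'}(d)&=F_M(d)+\sum_{i,j\in J}F_M(d)_i\,\big((I-\Phi)^{-1}\big)_{ij}\,F_M(d_j),\label{wood}
\end{align}
the second when $I-\Phi$ is invertible. We say that $x$ is \emph{$\theta$-safe for $(M,S)$} if it is not an eigenvalue of $M$ and $|F_M(d;x)_l|\le\theta$ for all $d\in S-S$ and $l\in R$.

A \emph{state} consists of a frame, a nonempty set $S\subseteq S_0$ containing none of its fixed rows, a radius $\tau>0$ and an integer $\nu$ with $k-|R|\le\nu\le k$. We require that, for every $S$-completion $M$,
\begin{itemize}
\item[(A)] each $x$ with $|x|=\tau$ is $\theta_\nu$-safe for $(M,S)$, where $\theta_\nu=\eps(1+\nu/k)\le2\eps$;
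\item[(B)] $M$ has at least $\nu$ real eigenvalues, counted with multiplicity, of modulus greater than $\tau$.
\end{itemize}
We call $\nu+|R|-k$ the \emph{surplus} of the state.

\begin{proposition}\label{step}
There is an absolute constant $C_1$ such that, from any state with $\nu\le k-2$ and $|S|>k$, one can pass to a state with data $R'\subseteq R$, $S'$, $\tau'$ and $\nu'>\nu$ in one of two ways.
\begin{itemize}
\item[(i)] The surplus changes from $0$ to $1$, and $|S'|\ge|S|\exp(-C_1k\log^2k)$.
\item[(ii)] For some $r\ge1$ we have $|R'|=|R|-r$, $\nu'=\nu+r$ and $|S'|\ge|S|\exp(-C_1r\log^2k)$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of the upper bound in Theorem \ref{ramsey}]
Let $N\ge(k+1)\exp(2C_1k\log^2k)$. Start with all rows free, $S=S_0$, $\nu=0$, and $\tau$ so large that (A) holds. Apply Proposition \ref{step} until $\nu\ge k-1$. Step (ii) preserves the surplus, so step (i) occurs at most once. The numbers $r$ in the steps (ii) add up to at most $k$. Hence $|S|\ge k+1$ throughout. At the end, fill the free rows with distinct elements of $S$. The resulting real matrix has at least $k-1$ real eigenvalues, and therefore $k$.
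\end{proof}

It remains to prove Proposition \ref{step}. New states will be produced by the following lemma.

\begin{lemma}\label{move}
Given a state, place distinct vectors $v_j\in S$ in the positions $j\in J\subseteq R$, where $J$ may be empty. Let $S'\subseteq S$ be a nonempty set containing none of them, and let $M'$ be one $S'$-completion of the new frame. Let $0<\tau'<\tau$. Suppose that there are $p\ge1$ disjoint open real intervals in $\{\tau'<|x|<\tau\}$ such that
\begin{itemize}
\item $\det(x-M')$ has opposite signs at the two endpoints of each interval;
\item all the endpoints, and all $x$ with $|x|=\tau'$, are $(\theta_\nu+\frac{\eps}{2k})$-safe for $(M',S')$ in the new frame.
\end{itemize}
Then the new frame, with $S'$, $\tau'$ and $\nu+p$, is a state.
\end{lemma}

\begin{proof}
Let $M''$ be any $S'$-completion, and let $x$ be one of the listed points. Put $\theta=\theta_\nu+\frac\eps{2k}\le3\eps$. The free rows of $M''-M'$ lie in $S'-S'$, so the matrix $\Phi$ for the passage from $M'$ to $M''$ has $\|\Phi\|\le k\theta\le\frac12$. By \eqref{det} and \eqref{wood}, $x$ is $(\theta+2k\theta^2)$-safe for $(M'',S')$. Since $\theta+2k\theta^2\le\theta_\nu+\eps/k$, this proves (A).

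For real $x$ we have $\det(I-\Phi)>0$. So $\det(x-M'')$ also changes sign on each of the $p$ intervals. As $M''$ is an $S$-completion of the old frame, it has $\nu$ further real eigenvalues in $|x|>\tau$. This proves (B).
\end{proof}

From now on fix a state as in Proposition \ref{step}, and let $m=|R|$. Note that $m\ge k-\nu\ge2$. For $u\in\R^k$ let $M_u$ be the matrix with every free row equal to $u$, and write $F_u=F_{M_u}$. The resolvent identity gives
\begin{equation}\label{centre}
F_{u'}(d)-F_u(d)=\Big(\sum_{l\in R}F_u(d)_l\Big)F_{u'}(u'-u).
\end{equation}

\begin{lemma}\label{polar}
Let $u\in S$. There is a real number $a=a_u$ with $|a|<\tau$ such that every eigenvalue of $M_u$ in $|x|\le\tau$ belongs to $\{0,a\}$. If $a\ne0$, it is a simple eigenvalue. Moreover
\begin{equation}\label{expand}
F_u(d;x)=\frac{\alpha_u(d)+\beta_u(d)\,x}{x(x-a)}+h_u(d;x),
\end{equation}
where $\alpha_u,\beta_u:\R^k\to\R^R$ are linear, and $h_u$ is linear in $d$, analytic on $|x|\le\tau$ and real for real $x$. The following hold.
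\begin{itemize}
\item[(a)] The coordinates of $\alpha_u(d)$ have sum zero.
\item[(b)] If the surplus is positive, then $a=0$ and $\alpha_u=0$.
\item[(c)] $\beta_u$ does not vanish identically on $S-S$.
\item[(d)] For $d\in S-S$ and $|x|\le\tau/2$,
\begin{gather*}
\|\alpha_u(d)\|\le4\eps\tau^2,\qquad\|\beta_u(d)\|\le2\eps\tau,\\
\|h_u(d;0)\|\le\theta_\nu,\qquad\|h_u(d;x)-h_u(d;0)\|\le4\eps|x|/\tau.
\end{gather*}
\end{itemize}
\end{lemma}

\begin{proof}
Since $M_u$ has $m$ equal rows, $\det(x-M_u)=x^{m-1}\chi(x)$ for a real polynomial $\chi$ of degree $k-m+1$. By (A) and (B), $\chi$ has no zero on $|x|=\tau$ and at most one inside, counted with multiplicity. It has none inside if the surplus is positive. If there is such a zero, it is real and we call it $a$. Otherwise we set $a=0$.

By the matrix determinant lemma,
$$F_u(d)_l=1-\frac{\det(x-M_u-e_ld)}{x^{m-1}\chi(x)},\qquad
\sum_{l\in R}F_u(d)_l=1-\frac{\det(x-M_{u+d})}{x^{m-1}\chi(x)}.$$
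Counting equal rows, we see that the two numerators are divisible by $x^{m-2}$ and $x^{m-1}$ respectively. So $x\chi(x)F_u(d)$ is a polynomial, which gives \eqref{expand} and (b). Also $(x-a)\sum_lF_u(d)_l$ is analytic in the disc, which gives (a).

For distinct $i,l\in R$ and $d=(e_i-e_l)^T$ we have $dM_u=0$. Thus $F_u(d)_i=1/x$ and $\beta_u(d)\ne0$. Since $|S|>k$, the set $S-S$ spans $\R^k$, and (c) follows.

Finally, $\alpha_u(d)$, $\beta_u(d)$ and $h_u(d;x)$ are the integrals over $|z|=\tau$, divided by $2\pi\mathrm i$, of $(z-a)F_u(d;z)$, $F_u(d;z)$ and $F_u(d;z)/(z-x)$ respectively. So (d) follows from (A).
\end{proof}

For $u\in S$ put
$$\bar\alpha_u=\max_{d\in S-S}\|\alpha_u(d)\|,\qquad\bar\beta_u=\max_{d\in S-S}\|\beta_u(d)\|,\qquad
s_u=\max\big(|a_u|,\sqrt{\bar\alpha_u},\bar\beta_u\big).$$
Then $0<s_u\le\tau$. Call $u$ \emph{regular} if $|a_u|<\eta^4s_u$ and $\bar\alpha_u<\eta^3s_u^2$, and let $T$ be the set of regular points of $S$.

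\begin{proof}[Proof of Proposition \ref{step} when $|T|<|S|/2$]
By Lemma \ref{polar}(b) the surplus is $0$. Consider the norm on $\R^k$ with unit ball $\conv(S-S)$. By the usual volume bound, $S$ is covered by at most $(5\eta^{-16})^k$ balls of radius $\eta^{16}/2$. Hence there is $S'\subseteq S\setminus T$ with
$$S'-S'\subseteq\eta^{16}\conv(S-S),\qquad|S'|\ge\tfrac12(\eta^{16}/5)^k|S|.$$
This is the size required in (i). Every seminorm has its maximum on $S'-S'$ at most $\eta^{16}$ times its maximum on $S-S$. Fix $u\in S'$ and drop it from the subscripts. We use Lemma \ref{move}, noting that $\pm\tau$ are safe by (A). Also $\|h(d;x)\|\le4\eps$ for $d\in S-S$ and $|x|\le\tau/2$.

Suppose first that $|a|\ge\eta^4s$. Take $J=\emptyset$, $M'=M_u$ and $\tau'=|a|/2$. On $|x|=\tau'$, \eqref{expand} gives $\|F(d)\|\le8s^2/a^2+1\le\eta^{-9}$ for $d\in S-S$. So this circle is $\eta^7$-safe for $(M',S')$. The determinant changes sign on the one of the intervals $(\tau',\tau)$, $(-\tau,-\tau')$ that contains $a$. We obtain a state with the same frame and $\nu'=\nu+1$.

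Suppose now that $|a|<\eta^4s$, so that $\bar\alpha\ge\eta^3s^2$. Put $\tau'=\eta^3s/(8k)$; then $|a|\le\tau'/2$. Some $v\in S$ has $\|\alpha(v-u)\|\ge\bar\alpha/2$, and such a $v$ is not in $S'$. By Lemma \ref{polar}(a) there is $j\in R$ with
$$\alpha(v-u)_j\ge\bar\alpha/(2k)\ge4s\tau'.$$
Take $J=\{j\}$ and $M'=M_u+e_j(v-u)$, so that $\Phi=F(v-u)_j$ is a scalar. On $|x|=\tau'$ we have $\frac12\tau'^2\le|x(x-a)|\le\frac32\tau'^2$. The fraction in \eqref{expand} for $\Phi$ therefore has modulus at least $2s/\tau'\ge3$, and it is positive at $x=\pm\tau'$. Hence $|1-\Phi|\ge1$ on this circle and $1-\Phi<0$ at $\pm\tau'$, whereas $1-\Phi>0$ at $\pm\tau$. Since $M_u$ has no eigenvalue in $\tau'\le|x|\le\tau$, \eqref{det} shows that $\det(x-M')$ changes sign on both $(\tau',\tau)$ and $(-\tau,-\tau')$.

On $|x|=\tau'$ we also have $\|F(d)\|\le4s^2/\tau'^2+1\le\eta^{-7}$ for $d\in S-S$. By \eqref{wood}, $\|F_{M'}(d)\|\le\eta^9+\eta^2\le\eps$ for $d\in S'-S'$. We obtain a state with $|R'|=|R|-1$ and $\nu'=\nu+2$. In both cases the new surplus is $1$.
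\end{proof}

\section*{\normalfont \hfil Selecting a block of rows \hfil}

We now assume that $|T|\ge|S|/2$, and carry out step (ii). For $u\in T$ we have $s_u=\bar\beta_u$. Put
$$\sigma=\max_{u\in T}s_u\le2\eps\tau.$$
The fraction in \eqref{expand} equals $\beta/x+(\alpha+a\beta)/(x(x-a))$. So for $u\in T$, $d\in S-S$ and $\eta\sigma\le|x|\le\tau/2$,
\begin{equation}\label{regular}
\Big\|F_u(d;x)-\frac{\beta_u(d)}x-h_u(d;0)\Big\|\le4\eta+\frac{4\eps|x|}\tau.
\end{equation}
In particular $\|F_u(d;x)-\beta_u(d)/x\|\le5\eps$ there. For $u\in T$, $v\in S$ and $t>0$ define
$$D(u,v)=\|\beta_u(v-u)\|,\qquad V(u,t)=\{v\in T:D(u,v)\le t\}.$$
We first check that $\beta_u$ depends little on $u$.

\begin{lemma}\label{compare}
For $u,u'\in T$ and $d\in S-S$,
$$\|\beta_{u'}(d)-\beta_u(d)\|\le2K\eps\max\big(\|\beta_u(d)\|,\,D(u,u'),\,\eta\sigma\big).$$
Moreover $D(u',u)\le2\max(D(u,u'),\eta\sigma)$, and $s_u\ge\sigma/2$.
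\end{lemma}

\begin{proof}
Let $t=\max(\|\beta_u(d)\|,D(u',u),\eta\sigma)\le\sigma$ and $\rho=t/(4\eps)$. Then $\eta\sigma\le\rho\le\tau/2$. On $|x|=\rho$, both $F_u(d)$ and $F_{u'}(u'-u)$ have norm at most $9\eps$. This circle encloses $0$, $a_u$ and $a_{u'}$. Integrating \eqref{centre} over it gives
$$\|\beta_{u'}(d)-\beta_u(d)\|\le81k\eps^2\rho\le K\eps t.$$
Taking $d=u'-u$ gives the bound on $D(u',u)$. Substituting that bound into $t$ gives the first claim. For the last claim, choose $u'$ and $d$ with $\|\beta_{u'}(d)\|=\sigma$.
\end{proof}

Call a real square matrix $W$ \emph{separated} if
\begin{itemize}
\item $\|W\|\le8K$;
\item its eigenvalues are real, simple, and at distance at least $3g$ from one another and from $0$;
\item $\|(\zeta-W)^{-1}\|\le K^5$ for all $\zeta\in\mathbb C$ at distance at least $g$ from the spectrum.
\end{itemize}
The next lemma supplies $r$ rows that imitate a separated matrix, together with a cluster whose cost is proportional to $r$. Put $q=\lceil15\log_2K\rceil$ and $L=4q^2$.

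\begin{lemma}\label{block}
There exist $u\in T$, a number $t$ with $K^{44}\eta\sigma\le t\le\sigma$, a set $J\subseteq R$ of size $r\ge1$, distinct vectors $v_j\in S$ for $j\in J$, and a separated $J\times J$ matrix $W$, such that
\begin{itemize}
\item[(a)] $|V(u,K^{-44}t)|\ge2^{-2^{45}rL}\,|T|$;
\item[(b)] $t/4\le D(u,v_j)\le5Kt$ for $j\in J$;
\item[(c)] $|t^{-1}\beta_u(v_j-u)_l-W_{jl}|\le2\delta$ for $j,l\in J$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{step} when $|T|\ge|S|/2$]
Take the objects given by Lemma \ref{block}, and let $V=V(u,K^{-44}t)$. It contains $u$ and none of the $v_j$. For $v\in V$, the numbers $h_u(v-u;0)_j$ lie in $[-2\eps,2\eps]$. Dividing this interval into pieces of length $\eps^2$, we find $S'\subseteq V$ with $|S'|\ge(\eps/4)^r|V|$ and
\begin{equation}\label{hsmall}
|h_u(d;0)_j|\le\eps^2\qquad(d\in S'-S',\ j\in J).
\end{equation}
Thus $|S'|\ge|S|\exp(-O(r\log^2k))$. Fix $u'\in S'$ and put
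$$d_j=v_j-u',\qquad M'=M_{u'}+\sum_{j\in J}e_jd_j,\qquad\tau'=gt.$$
We verify the hypotheses of Lemma \ref{move} for the $r$ disjoint intervals $(t(\lambda-g),t(\lambda+g))$, where $\lambda$ runs over the eigenvalues of $W$.

Let $x$ be an endpoint of one of these intervals or a point of $|x|=\tau'$. Then
$$\eta\sigma\le gt\le|x|\le9Kt\le18K\eps\tau.$$
In particular the intervals lie in $\{\tau'<|x|<\tau\}$, and the right side of \eqref{regular} is at most $K^2\eps^2/2$. For $d\in V-V$ we have $\|\beta_u(d)/x\|\le2K^{-40}=2\eps^2$, so
$$\|F_u(d)-h_u(d;0)\|\le K^2\eps^2,\qquad\|F_u(d)\|\le3\eps.$$
Taking $d=u'-u$ in \eqref{centre} now gives $\|F_{u'}(u'-u)\|\le6\eps$. Using \eqref{centre} again, we get for every $d$
\begin{equation}\label{shift}
\|F_{u'}(d)-F_u(d)\|\le K\eps\|F_u(d)\|.
\end{equation}
With \eqref{hsmall}, it follows that for $d\in S'-S'$,
\begin{equation}\label{smallF}
\|F_{u'}(d)\|\le\theta_\nu+2K^2\eps^2,\qquad|F_{u'}(d)_j|\le3K^2\eps^2\quad(j\in J).
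\end{equation}

Next consider the vectors $d_j$. By \eqref{regular} and $u'\in V$, the vector $F_u(d_j)$ is within $3\eps$ of $\beta_u(v_j-u)/x$. The latter has norm at most $5K^5$. So \eqref{shift} gives
\begin{equation}\label{largeF}
\|F_{u'}(d_j)-\beta_u(v_j-u)/x\|\le7K^6\eps,\qquad\|F_{u'}(d_j)\|\le K^6.
\end{equation}
Let $\zeta=x/t$, and let $\Phi$ be the matrix for the passage from $M_{u'}$ to $M'$. By \eqref{largeF} and Lemma \ref{block}(c), $\zeta\Phi=W+E$, where the entries of $E$ have modulus at most $2\delta+63K^7\eps\le3\delta$. The point $\zeta$ is at distance at least $g$ from the spectrum of $W$, so
$$\|E\|\,\|(\zeta-W)^{-1}\|\le3k\delta K^5\le\tfrac12.$$
Since $I-\Phi=(\zeta-W-E)/\zeta$, we conclude that $\|(I-\Phi)^{-1}\|\le18K^6\le K^7$. We also conclude that, for real $x$, $\det(I-\Phi)$ has the same sign as $\det(I-W/\zeta)$.

The last determinant has opposite signs at $\zeta=\lambda-g$ and $\zeta=\lambda+g$. As $u'$ is regular, $M_{u'}$ has no eigenvalue in $\tau'\le|x|\le\tau$. So \eqref{det} gives the required sign changes. Finally, by \eqref{wood}, \eqref{smallF} and \eqref{largeF}, for $d\in S'-S'$,
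$$\|F_{M'}(d)\|\le\theta_\nu+2K^2\eps^2+k\cdot3K^2\eps^2\cdot K^7\cdot K^6\le\theta_\nu+K^{16}\eps^2\le\theta_\nu+\frac\eps{2k}.$$
Lemma \ref{move} yields a state with $R'=R\setminus J$ and $\nu'=\nu+r$.
\end{proof}

Lemma \ref{block} will follow from two facts. The first is the counting argument of \cite{ABCH}, whose proof we include.

\begin{lemma}\label{cube}
Let $\Gamma=\delta\mathbb Z\cap[-2K,2K]$, and let $\mathcal Y\subseteq\Gamma^R$ have all pairwise distances at least $1/2$. Suppose that $|\mathcal Y|\ge2^{rq^2}$ for an integer $r\ge1$. Then there are $J\subseteq R$ with $|J|=r$, and numbers $c_j$ and $w_j\in[\frac12,4K]$, such that every element of $\prod_{j\in J}\{c_j,c_j+w_j\}$ is the restriction to $J$ of an element of $\mathcal Y$.
\end{lemma}

\begin{proof}
Call any product with this property a \emph{box} of $\mathcal Y$, of dimension $|J|$. We allow $J=\emptyset$. Note that $3k|\Gamma|^2\le K^{15}\le2^q$. We show by induction on $p$ that $|\mathcal Y|\ge2^{pq}$ implies that $\mathcal Y$ has at least $2^p$ boxes. This is clear for $p=0$.

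For $p\ge1$, form at least $|\mathcal Y|/3$ disjoint pairs in $\mathcal Y$. For each pair, record a coordinate $j$ in which its two values $c<c'$ differ by at least $1/2$. At least $2^{(p-1)q}$ pairs have the same record $(j,c,c')$. By induction, each of the sets $\{y\in\mathcal Y:y_j=c\}$ and $\{y\in\mathcal Y:y_j=c'\}$ has at least $2^{p-1}$ boxes. None of these boxes uses the coordinate $j$, and all are boxes of $\mathcal Y$. A box common to both sets gives one more box of $\mathcal Y$, by adjoining the factor $\{c,c'\}$. This completes the induction.

Take $p=rq$. There are at most $(1+k|\Gamma|^2)^{r-1}<2^{rq}$ boxes of dimension less than $r$. So some box has dimension at least $r$, and we restrict it to $r$ coordinates.
\end{proof}

The second fact turns a box into a separated matrix. Its proof uses a discrete form of Sonin's monotone energy; see \cite[Section 7.31]{Szego} for the continuous one.

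\begin{lemma}\label{path}
Let $2\le r\le k$ be even, and let $P$ be the adjacency matrix of the path on $1,\dots,r$. Let $\Delta=\diag(w_1,\dots,w_r)$ with $4K\ge w_1\ge\dots\ge w_r\ge\frac12$. Then $W=P\Delta$ is separated.
\end{lemma}

\begin{proof}
Clearly $\|W\|\le8K$. We have $W=\Delta^{-1/2}\widetilde W\Delta^{1/2}$, where $\widetilde W=\Delta^{1/2}P\Delta^{1/2}$ is symmetric. So the spectrum is real, and at distance at least $g$ from it the resolvent has norm at most $\sqrt{8Kr}/g\le K^5$. Since $r$ is even, $P$ has an inverse with entries in $\{0,\pm1\}$. Hence every eigenvalue of $W$ has modulus at least $1/(2r)$. Conjugation by $\diag((-1)^j)$ shows that the spectrum is symmetric about $0$. It remains to bound $\gamma=|\lambda-\lambda'|$ from below, where $\lambda,\lambda'>0$ are eigenvalues of $\widetilde W$ with orthogonal eigenvectors.

The span of these eigenvectors contains a Euclidean unit vector $\psi$ with $\psi_1=0$. Put $y=\Delta^{1/2}\psi$, $\xi=\Delta^{-1/2}(\widetilde W-\lambda)\psi$ and $b_j=\lambda/w_j$. Then $\|y\|_2\ge\frac12$, $\|\xi\|_2\le\sqrt2\gamma$, and
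$$y_{j-1}+y_{j+1}=b_jy_j+\xi_j\quad(1\le j\le r),\qquad y_0=y_1=y_{r+1}=0.$$
The $b_j$ are positive and nondecreasing. Let $p$ be the number of $j$ with $b_j<2$. For $j\le p$ define a norm $Q_j$ on $\R^2$ by
$$Q_j(z,z')^2=(z-z')^2+\frac{2-b_j}{2+b_j}(z+z')^2=\frac{4(z^2+z'^2-b_jzz')}{2+b_j}.$$
It is invariant under $(z,z')\mapsto(z',b_jz'-z)$, and it is nonincreasing in $j$. Therefore $Q_j(y_j,y_{j+1})\le Q_j(y_{j-1},y_j)+2\gamma$, and by induction $|y_{j+1}-y_j|\le Q_j(y_j,y_{j+1})\le2\gamma j$. Thus $|y_j|\le\gamma r^2$ for $j\le p$.

If $p<r$, consider $\diag(b_j)-P$ restricted to the indices $j>p$. Its least eigenvalue is at least $2-2\cos\frac\pi{r+1}\ge r^{-2}$. It maps $(y_j)_{j>p}$ to a vector of Euclidean norm at most $\|\xi\|_2+|y_p|\le2\gamma r^2$. Hence $\|(y_j)_{j>p}\|_2\le2\gamma r^4$. In all cases $\frac12\le\|y\|_2\le3\gamma r^4$, so $\gamma\ge1/(6r^4)\ge3g$.
\end{proof}

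\begin{proof}[Proof of Lemma \ref{block}]
For $0\le i\le i_*$ and $u\in T$ put
$$t_i=K^{-i}\sigma\ge\eta\sigma,\qquad f_u(i)=L+\log_2\frac{|T|}{|V(u,t_i)|}.$$
Note that $f_u(0)=L$. Let $i(u)$ be an index that maximizes $2^{-i}f_u(i)$.

Suppose first that $i(u)=0$ for some $u\in T$. Take $t=\sigma$ and $r=1$. Then $f_u(44)\le2^{44}L$, which gives (a). Choose $v\in S$ maximizing $D(u,v)$. We have $\sigma/4\le s_u/2\le D(u,v)\le\sigma$. Let $j$ be a coordinate where $\beta_u(v-u)$ has the largest modulus, and set $J=\{j\}$ and $v_j=v$. The $1\times1$ matrix $W=\beta_u(v-u)_j/\sigma$ is separated, and (b) and (c) hold.

Now suppose that $i(u)\ge1$ for all $u\in T$. Classify the points of $T$ by the two integers $i=i(u)$ and $H=\lfloor f_u(i)\rfloor$. By maximality $H\ge2^iL$. Since $i_*\sum_{H\ge2L}2^{-H/8}<1$, some class $T^*$ has $|T^*|\ge2^{-H/8}|T|$. Fix its $i$ and $H$, and set $t=t_i$. For $u\in T^*$ we have $f_u(i)\ge H$ and $f_u(i-1)\le(H+1)/2$, that is,
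\begin{equation}\label{masses}
|V(u,t)|\le2^{L-H}|T|,\qquad|V(u,Kt)|\ge2^{L-(H+1)/2}|T|.
\end{equation}

Choose points $u_1,u_2,\ldots$ of $T^*$, each outside the sets $V(u_j,t)$ of the earlier ones, until these sets cover $T^*$. By the first inequality in \eqref{masses}, at least $2^{7H/8-L}$ points are chosen. By the second, some $z\in T$ lies in at least $2^{3H/8-1/2}\ge2^{H/4}$ of the sets $V(u_j,Kt)$. Let $U$ be the set of the corresponding $u_j$. Lemma \ref{compare} gives $D(z,u)\le2Kt$ for $u\in U$, and then
\begin{equation}\label{chart}
\|\beta_u(u'-u)-\beta_z(u'-u)\|\le8K^2\eps t\le\delta t\qquad(u,u'\in U).
\end{equation}
For two distinct points of $U$, of which $u$ was chosen before $u'$, we have $D(u,u')>t$. So the vectors $\beta_z(u-z)/t$, for $u\in U$, lie in $[-2K,2K]^R$ and have pairwise distances at least $1-\delta$. Round their coordinates to the nearest points of $\Gamma$. We obtain at least $2^{H/4}$ points of $\Gamma^R$ with pairwise distances at least $1/2$.

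Let $r$ be the largest even integer with $rL\le H$. Then $r\ge2^i\ge2$, $H+1\le2rL$ and $H/4\ge rq^2$. Lemma \ref{cube} gives a box $\prod_{j\in J}\{c_j,c_j+w_j\}$ of dimension $r$. In particular $2^i\le r\le k$. Hence $i+44\le i_*$, and $t\ge K^{44}\eta\sigma$.

Order $J$ so that the $w_j$ are nonincreasing, and let $W=P\Delta$ be the matrix of Lemma \ref{path}. Choose $u\in U$ whose rounded vector restricts to $(c_l)_{l\in J}$. For each $j\in J$, choose $v_j\in U$ whose rounded vector restricts to $(c_l+P_{jl}w_l)_{l\in J}$. Since $P$ is invertible, the points $u$ and $v_j$ are all distinct. Rounding changes a coordinate by at most $\delta/2$, so \eqref{chart} gives (c). It also gives $(1-2\delta)t\le D(u,v_j)\le(4K+\delta)t$, and hence (b). Finally $u\in T^*$, so by maximality
$$f_u(i+44)\le2^{44}f_u(i)\le2^{44}(H+1)\le2^{45}rL.$$
This gives (a).
\end{proof}

The proofs of Theorems \ref{main} and \ref{ramsey} are now complete.

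\section*{\normalfont \hfil Matrices of size $2\times2$ \hfil}

We finish by replacing the constant $1/2$ of \cite{TRR} with the optimal one. For one matrix with a symmetric entry density, the bound $5/8$ and its sharpness are in \cite{HJL}.

\begin{proposition}\label{two}
Let $A_n$ be a product of $n$ independent $2\times2$ matrices with i.i.d.\ entries of an arbitrary law $\mu$ on $\R$. Then $A_n$ has real eigenvalues with probability at least $5/8$ if $n=1$, and at least $2/3$ if $n\ge2$. Moreover $c_2=5/8$.
\end{proposition}

As in \cite{TRR} we exchange the two rows, but we also keep track of signs.

\begin{lemma}\label{swap}
If the real random matrix $M=\left[\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right]$ has exchangeable rows, then
$$\PP(M\text{ has real eigenvalues})\ge\tfrac12+\tfrac12\PP(ad\ge0,\ bc\ge0).$$
\end{lemma}

\begin{proof}
The discriminant equals $(a-d)^2+4bc=(a+d)^2-4(ad-bc)$. If it is negative, then $bc<\min(0,ad)$. Exchanging the rows turns this event into the disjoint event $ad<\min(0,bc)$. Both lie in the complement of $\{ad\ge0,\ bc\ge0\}$, so each has at most half the probability of that complement.
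\end{proof}

\begin{proof}[Proof of Proposition \ref{two}]
For $n=1$, the products $ad$ and $bc$ are independent, and each is nonnegative with probability at least $1/2$. Lemma \ref{swap} gives $5/8$.

For $n\ge2$, condition on $X_2,\dots,X_{n-1}$. The $(i,j)$ entry of $A_n$ is then $x_i\cdot y_j$, where $(x_1,x_2)$ and $(y_1,y_2)$ are two independent pairs of i.i.d.\ vectors in $\R^2$. By Lemma \ref{swap} it suffices to show that $\PP(ad\ge0,\ bc\ge0)\ge1/3$. The event is closed. By adding small independent Gaussian vectors and letting their variance tend to $0$, we may assume that the four vectors have densities. Then
$$4\,\PP(ad\ge0,\ bc\ge0)=1+\EE\sgn(ad)+\EE\sgn(bc)+\EE\sgn(abcd).$$
The two middle terms both equal $(\EE\sgn a)^2\ge0$.

The product $abcd$ is negative exactly when the lines $x_1^\perp,x_2^\perp$ separate the lines $\R y_1,\R y_2$ on the projective line. Parametrize lines by their angle in $[0,\pi)$. Let $U_i$ be the distribution function of the angle of $\R y_1$, evaluated at the angle of $x_i^\perp$. The $U_i$ are i.i.d., and a Fourier expansion gives
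\begin{align*}
\PP(abcd<0)&=\EE\big[2|U_1-U_2|(1-|U_1-U_2|)\big]\\
&=\frac13-\frac2{\pi^2}\sum_{j\ge1}\frac{|\EE e^{2\pi\mathrm ijU_1}|^2}{j^2}\le\frac13.
\end{align*}
So $\EE\sgn(abcd)\ge1/3$, which gives the required bound.

For sharpness, take $n=1$ and entries $\pm(1+t\xi)$, with a fair sign and an independent $\xi$ uniform on $[0,1]$. Let $t\downarrow0$. If $bc>0$, the eigenvalues are real. If $bc<0<ad$, they are non-real for small $t$. If $bc<0$ and $ad<0$, they are real exactly when $|a|+|d|\ge2\sqrt{|bc|}$, and expanding to first order in $t$ shows that the conditional probability of this tends to $1/2$. The probability of real eigenvalues therefore tends to $\frac12+\frac18=\frac58$.
\end{proof}

\end{document}
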